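\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\LB}{(\mathbf{LB})}
\newcommand{\Wo}{(\mathbf{W})}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{A short proof of the Gaussian approximation to the tail
Lynden-Bell process with a random threshold}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\noindent\textbf{Abstract}\medskip

\noindent Haouas, Necir, Meraghni and Brahimi [Afr. Stat. 2017; 12:
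1159--1170] gave a weighted Gaussian approximation to the tail Lynden-Bell
process of right-truncated Pareto-type data, and deduced the limit law of a
Hill-type estimator. Their argument builds on a long earlier proof for
Woodroofe's estimator. We give a direct proof, based on a binomial moment
bound and an $L^{2}$ maximal inequality, that covers both processes. It
requires neither their extra restriction on the number of upper order
statistics nor a second-order condition on the truncating distribution.

\section{\textbf{Introduction}}

\noindent Let $\mathbf{X}$ and $\mathbf{Y}$ be independent positive random
variables with continuous distribution functions (df's) $\bF$ and $\bG$. Of
$N$ independent copies of $(\mathbf{X},\mathbf{Y})$, only those with
$\mathbf{X}\leq\mathbf{Y}$ are recorded. For a df $K$, write
$\overline{K}:=1-K$ and $\mathbb{U}_{K}(t):=\inf\{y:K(y)\geq1-1/t\}$. Our
standing assumption is that, for some $0<\gamma_{1}<\gamma_{2}$ and all $x>0$,
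\begin{equation}
\lim_{t\rightarrow\infty}\frac{\oF(tx)}{\oF(t)}=x^{-1/\gamma_{1}}
\quad\text{and}\quad
\lim_{t\rightarrow\infty}\frac{\oG(tx)}{\oG(t)}=x^{-1/\gamma_{2}}.
\label{RV}
\end{equation}
To describe the bias we use the second-order condition
\begin{equation}
\lim_{t\rightarrow\infty}
\frac{\mathbb{U}_{\bF}(tx)/\mathbb{U}_{\bF}(t)-x^{\gamma_{1}}}{\bA_{\bF}(t)}
=x^{\gamma_{1}}\frac{x^{\tau_{1}}-1}{\tau_{1}},\qquad x>0,
\label{SO}
\end{equation}
where $\bA_{\bF}$ has eventually constant sign and $|\bA_{\bF}|$ is regularly
varying with index $\tau_{1}<0$. We put
$\gamma:=\gamma_{1}\gamma_{2}/(\gamma_{1}+\gamma_{2})$.\medskip

\noindent The number $n$ of recorded pairs is binomial with parameters $N$ and
$p:=\bP(\mathbf{X}\leq\mathbf{Y})$. Given $n$, these pairs $(X_{i},Y_{i})$ are
independent and identically distributed. The df $F$ of $X_{i}$ and the
function $C(y):=\bP(X_{i}\leq y\leq Y_{i})$ satisfy
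\begin{equation}
dF=p^{-1}\oG\,d\bF,\qquad C=p^{-1}\bF\,\oG,\qquad
\Lambda(y):=\int_{y}^{\infty}\frac{dF}{C}=-\log\bF(y).
\label{model}
\end{equation}
Let $R_{i}:=\#\{j:X_{j}\leq X_{i}\leq Y_{j}\}$ be the size of the risk set at
$X_{i}$, often written $nC_{n}(X_{i})$. The estimators of $\bF$ associated
with Lynden-Bell (1971) and Woodroofe (1985) are
\[
\bF_{n}^{\LB}(y):=\prod_{i:X_{i}>y}\Bigl(1-\frac{1}{R_{i}}\Bigr)
\quad\text{and}\quad
\bF_{n}^{\Wo}(y):=\prod_{i:X_{i}>y}e^{-1/R_{i}},
\]
and $\bF_{n}$ will denote either of them. Fix integers $1<k_{m}<m$ with
$k_{m}\rightarrow\infty$ and $k_{m}/m\rightarrow0$, set $k:=k_{n}$, and take
as threshold the order statistic $u:=X_{n-k:n}$. The tail product-limit
process is
\[
\mathbf{D}_{n}(x):=\sqrt{k}\Bigl(\frac{\oF_{n}(ux)}{\oF_{n}(u)}
-x^{-1/\gamma_{1}}\Bigr),\qquad x>0,
\]
and the Lynden-Bell version of the estimator of Hill (1975) is
\begin{equation}
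\widehat{\gamma}_{1}^{\LB}:=\frac{1}{\oF_{n}^{\LB}(u)}\sum_{i:X_{i}>u}
\frac{\bF_{n}^{\LB}(X_{i})}{R_{i}}\log\frac{X_{i}}{u}
=\int_{1}^{\infty}\frac{\oF_{n}^{\LB}(ux)}{\oF_{n}^{\LB}(u)}\frac{dx}{x}.
\label{Hill}
\end{equation}
The two expressions agree because $\bF_{n}^{\LB}(X_{i})/R_{i}$ is the jump of
$\bF_{n}^{\LB}$ at $X_{i}$.\medskip

\noindent The estimation of $\gamma_{1}$ in this model began with Gardes and
Stupfler (2015). Worms and Worms (2016) introduced \eqref{Hill} with a
deterministic threshold and proved its asymptotic normality. For the random
threshold and Woodroofe's estimator, Benchaira et al.\ (2016) approximated
$\mathbf{D}_{n}$, up to a bias term, by
\begin{align*}
\mathbf{\Gamma}(x;\bW):={}&\frac{\gamma}{\gamma_{1}}x^{-1/\gamma_{1}}
\bigl\{x^{1/\gamma}\bW(x^{-1/\gamma})-\bW(1)\bigr\}\\
&+\frac{\gamma}{\gamma_{1}+\gamma_{2}}x^{-1/\gamma_{1}}\int_{0}^{1}
s^{-\gamma/\gamma_{2}-1}\bigl\{x^{1/\gamma}\bW(x^{-1/\gamma}s)-\bW(s)\bigr\}ds,
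\end{align*}
where $\bW$ is a standard Wiener process. They split $\mathbf{D}_{n}$ into four
terms and subdivide the leading one several times. The pieces are controlled by
the weighted approximation of Einmahl et al.\ (2006), Potter's bounds and
L\'{e}vy's modulus of continuity. Mancer et al.\ (2024) follow the same plan
in a semiparametric model. Haouas et al.\ (2017) reached the Lynden-Bell
process by comparing it with Woodroofe's and importing the estimates of
Benchaira et al.\ (2016). They assume a second-order condition on $\bG$ as well
as on $\bF$, and their comparison requires
\begin{equation}
k_{m}^{1+\gamma_{1}/(2\gamma)}/m\rightarrow0.
\label{add}
\end{equation}
We know of no other proof of their result.\medskip

\noindent The proof given here has three steps. First, we replace each factor
of $\bF_{n}$ by $\exp\{-1/(nC(X_{i}))\}$, and a single expectation bounds the
resulting error uniformly. Second, the exponent is now the integral of a
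deterministic function against the uniform tail empirical process. This
function converges in a weighted $L^{2}$ norm, so it may be replaced by a step
function, for which the unweighted Donsker theorem suffices. Third, we
substitute the random threshold. No limit theorem for truncated data, no
weighted approximation of empirical processes and no uniform bound on
$C/C_{n}$ is used.\medskip

\noindent The individual devices are not new. Gardes and Stupfler (2015) and
Worms and Worms (2016) replace $C_{n}$ by $C$ at a deterministic threshold.
Stute and Wang (2008) expand the exponential about the true hazard, bound
remainders by their expectations, and use the cut-off that appears in Section
\ref{p1}. The passage to uniform variables is that of Benchaira et al.\
(2016). Removing a monotone weight by partial integration is the
H\'{a}jek--R\'{e}nyi device, which Gill (1983) used for the Kaplan--Meier
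estimator. Symmetrization and inverse binomial moments are classical. What we
add is the way these are combined.\medskip

\noindent Section \ref{sec2} states the results and Section \ref{sec3} proves
them. The estimator is unchanged, so we refer to Haouas et al.\ (2017) for
simulations.

\section{\textbf{Main results}}\label{sec2}

\noindent The three theorems below correspond, in order, to those of Haouas et
al.\ (2017). Theorem \ref{T1} compares the two product-limit estimators and is
not needed for the others. Theorem \ref{T2} is the main result, and Theorem
\ref{T3} follows from it by integration. Condition \eqref{RV} holds throughout
and limits are taken as $N\rightarrow\infty$. The samples and $\bW$ are placed
on one probability space by the usual Skorokhod construction (see Remark
\ref{space}). We let $\bA_{0}$ be any function with
$\bA_{0}(t)\sim\bA_{\bF}(1/\oF(\mathbb{U}_{F}(t)))$ as $t\rightarrow\infty$,
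and set
\[
B(x):=x^{-1/\gamma_{1}}\frac{x^{\tau_{1}/\gamma_{1}}-1}{\gamma_{1}\tau_{1}}.
\]

\begin{theorem}\label{T1}
Suppose that \eqref{SO} and its analogue for $\bG$ hold. Then, for every
$x_{0}>0$,
\[
\sup_{x\geq x_{0}}x^{1/\gamma_{1}}
\frac{\bigl|\oF_{n}^{\Wo}(ux)-\oF_{n}^{\LB}(ux)\bigr|}{\oF(u)}
=O_{\bP}\bigl(n^{-\gamma/\gamma_{1}}\bigr).
\]
\end{theorem}

\begin{theorem}\label{T2}
Let $x_{0}>0$, $0<\epsilon<1/2-\gamma/\gamma_{2}$ and
$\beta:=(1/2-\epsilon)/\gamma-1/\gamma_{2}$. For both choices of $\bF_{n}$,
\begin{equation}
\sup_{x\geq x_{0}}x^{\beta}\Bigl|\sqrt{k}\Bigl(\frac{\oF_{n}(ux)}{\oF_{n}(u)}
-\frac{\oF(ux)}{\oF(u)}\Bigr)-\mathbf{\Gamma}(x;\bW)\Bigr|=o_{\bP}(1).
\label{first}
\end{equation}
If moreover \eqref{SO} holds and $\sqrt{k_{m}}\bA_{0}(m/k_{m})=O(1)$, then
\begin{equation}
\sup_{x\geq x_{0}}x^{\beta}\bigl|\mathbf{D}_{n}(x)-\mathbf{\Gamma}(x;\bW)
-\sqrt{k}\bA_{0}(n/k)B(x)\bigr|=o_{\bP}(1).
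\label{second}
\end{equation}
\end{theorem}

\begin{theorem}\label{T3}
We have $\widehat{\gamma}_{1}^{\LB}\toP\gamma_{1}$. If \eqref{SO} holds and
$\sqrt{k_{m}}\bA_{0}(m/k_{m})=O(1)$, then
\begin{align*}
\sqrt{k}\bigl(\widehat{\gamma}_{1}^{\LB}-\gamma_{1}\bigr)={}&
\frac{\sqrt{k}\bA_{0}(n/k)}{1-\tau_{1}}-\gamma\bW(1)\\
&+\frac{\gamma}{\gamma_{1}+\gamma_{2}}\int_{0}^{1}
(\gamma_{2}-\gamma_{1}-\gamma\log s)s^{-\gamma/\gamma_{2}-1}\bW(s)\,ds
+o_{\bP}(1).
\end{align*}
In particular, if $\sqrt{k_{m}}\bA_{0}(m/k_{m})\rightarrow\lambda\in\mathbb{R}$,
the left-hand side converges in distribution to
$\mathcal{N}(\lambda/(1-\tau_{1}),\sigma^{2})$, where
\[
\sigma^{2}:=\gamma^{2}\,\frac{(1+\gamma_{1}/\gamma_{2})
\bigl(1+(\gamma_{1}/\gamma_{2})^{2}\bigr)}{(1-\gamma_{1}/\gamma_{2})^{3}}.
\]
\end{theorem}

\begin{remark}\label{misprint}
In the arXiv version of Haouas et al.\ (2017), Theorem 2.1 is stated with the
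rate $(k/n)^{\gamma_{1}/\gamma}$, while its proof and its later use have
$(k/n)^{\gamma/\gamma_{1}}$. Theorem \ref{T1} improves on the second rate. The
first is a misprint: we show in Section \ref{p1} that it can fail.
\end{remark}

\begin{remark}\label{space}
A single process $\bW$ can serve for all $N$ only if we are free to choose how
the samples for different $N$ are coupled. If they were initial segments of
one sequence, a limit in probability of symmetric statistics would be constant
by the Hewitt--Savage law, and the expansion in Theorem \ref{T3} could not
hold. One may instead keep the original data and let $\bW$ depend on $N$, on
an extension of the original space. Indeed, for each $N$ the statements
involve only the joint law of the sample and $\bW$.
\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\subsection{Preliminaries}

Put $\theta:=\gamma/\gamma_{2}$, so that $0<\theta<1/2$ and
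$1-\theta=\gamma/\gamma_{1}$. Let $Q(v):=\mathbb{U}_{F}(1/v)$,
$s_{n}(y):=(n/k)\overline{F}(y)$ and $S_{i}:=s_{n}(X_{i})$. Given $n$, the
$S_{i}$ are independent and uniform on $(0,n/k)$. Almost surely,
$X_{i}=Q(kS_{i}/n)$, and $X_{i}>y$ if and only if $S_{i}<s_{n}(y)$. Define
\[
\alpha_{n}(s):=k^{-1/2}\bigl(\#\{i:S_{i}<s\}-ks\bigr),\qquad0\leq s\leq n/k,
\]
and let $\int_{0}^{s}$ denote integration over $(0,s)$. We quote three
textbook facts.

\begin{itemize}
\item[(A)] For nonrandom $n\rightarrow\infty$, the process $\alpha_{n}$
converges weakly to a standard Wiener process, uniformly on bounded intervals
(Resnick, 2007, Theorem 9.1).

\item[(B)] Let $\varphi>0$ be regularly varying with index $\kappa$. Then
$\varphi(tx)/\varphi(t)\rightarrow x^{\kappa}$ locally uniformly in $x>0$, and
uniformly in $x\geq x_{0}$ if $\kappa<0$. For each $\delta>0$, the ratio is at
most $2\max(x^{\kappa-\delta},x^{\kappa+\delta})$ once $t$ and $tx$ are large.
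If $\overline{K}$ is regularly varying with index $-1/\gamma$, then
$\mathbb{U}_{K}$ is regularly varying with index $\gamma$ (Bingham et al.,
1987, Theorems 1.5.2, 1.5.6 and 1.5.12).

\item[(C)] Under \eqref{SO}, as $t\rightarrow\infty$, the function
$t^{1/\gamma_{1}}\oF(t)$ has a finite positive limit and
\[
\sup_{x\geq x_{0}}x^{1/\gamma_{1}}\Bigl|
\frac{\oF(tx)/\oF(t)-x^{-1/\gamma_{1}}}{\bA_{\bF}(1/\oF(t))}-B(x)\Bigr|
\rightarrow0
\]
(de Haan and Ferreira, 2006, Theorem 2.3.9, with Theorems B.2.2 and B.2.18
applied to that function).
\end{itemize}

\noindent\emph{The probability space.} By (A) and Skorokhod's representation
theorem, there are copies of the $\alpha_{m}$ and a Wiener process $\bW$ such
that
\begin{equation}
\sup_{0\leq s\leq T}|\alpha_{m}(s)-\bW(s)|\rightarrow0
\quad\text{almost surely, for every }T>0.
\label{Sk}
\end{equation}
Draw a sample of size $m$ from its conditional law given $\alpha_{m}$. Take
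$n$ binomial$(N,p)$, independent of all this, and use the sample of size $n$,
which has the law of the recorded data. Since $n\toP\infty$, any $o_{\bP}$ or
$O_{\bP}$ statement for nonrandom sizes carries over by conditioning. We
therefore treat $n$ as nonrandom from now on.\medskip

\noindent\emph{The threshold.} Given $\mathbf{X}>y$, the ratio $\mathbf{X}/y$
converges in law, as $y\rightarrow\infty$, to a Pareto variable with tail
$z^{-1/\gamma_{1}}$. Hence, by \eqref{model} and (B),
\begin{equation}
\frac{\overline{F}(y)}{C(y)\oF(y)}
=\frac{1}{\bF(y)}\,\bE\Bigl[\frac{\oG(\mathbf{X})}{\oG(y)}\Bigm|\mathbf{X}>y\Bigr]
\rightarrow\frac{1}{\gamma_{1}}\int_{1}^{\infty}z^{-1/\gamma-1}dz=1-\theta.
\label{tail}
\end{equation}
So $C$, $\overline{F}$ and $\mathbb{U}_{F}$ are regularly varying with indices
$-1/\gamma_{2}$, $-1/\gamma$ and $\gamma$. Let $a:=Q(k/n)$. By \eqref{Sk}, the
$(k+1)$th smallest $S_{i}$, which is $s_{n}(u)$, tends to $1$. Since
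$u=Q(ks_{n}(u)/n)$, we have
\begin{equation}
s_{n}(u)\toP1,\qquad u/a\toP1,\qquad\oF(u)/\oF(a)\toP1.
\label{thr}
\end{equation}

\noindent\emph{The risk sets.} Let $r_{i}:=nC(X_{i})$. Given $X_{i}$, the
variable $R_{i}-1$ is binomial$(n-1,r_{i}/n)$. Its mean and variance give
$\bE[(R_{i}-r_{i})^{2}\mid X_{i}]\leq r_{i}+1$. The identity
$\binom{n-1}{j}\frac{1}{(j+1)(j+2)}=\binom{n+1}{j+2}\frac{1}{n(n+1)}$ gives
\begin{equation}
\bE[R_{i}^{-2}\mid X_{i}]\leq
\bE\Bigl[\frac{2}{R_{i}(R_{i}+1)}\Bigm|X_{i}\Bigr]\leq\frac{2}{r_{i}^{2}}.
\label{bin}
\end{equation}
We shall also use, for $v_{i},w_{i}\in[0,1]$ and $t\geq0$, the inequalities
\begin{equation}
\Bigl|\prod v_{i}-\prod w_{i}\Bigr|\leq\sum|v_{i}-w_{i}|,\qquad
|e^{-t}-1+t|\leq t^{2}/2.
\label{elem}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}\label{p1}

By (C) for $\bF$ and $\bG$, together with \eqref{tail}, we have
$Q(v)\asymp v^{-\gamma}$ and $C(Q(v))\asymp v^{\theta}$ on some interval
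$(0,v_{0}]$. Also, $u^{1/\gamma_{1}}\oF(u)$ has a positive limit. By
\eqref{elem}, the supremum in the theorem is thus at most
\[
O_{\bP}(1)\sum_{i:X_{i}>ux_{0}}X_{i}^{1/\gamma_{1}}R_{i}^{-2}.
\]
Fix $\delta>0$. Outside an event of probability at most $\delta+o(1)$, every
index in this sum satisfies $\delta/n<\overline{F}(X_{i})<v_{0}$. By
\eqref{bin}, the sum over all such indices has mean at most
\[
\frac{2}{n}\int_{\delta/n}^{v_{0}}\frac{Q(v)^{1/\gamma_{1}}}{C(Q(v))^{2}}\,dv
=O(n^{-1})\int_{\delta/n}^{v_{0}}v^{-1-\theta}dv=O(n^{\theta-1}).
\]
Markov's inequality completes the proof.\hfill$\square$\medskip

\noindent To justify Remark \ref{misprint}, take $x_{0}=1$ and let $R$ be the
size of the risk set at $X_{n:n}$. Just below $X_{n:n}$, the two estimators
differ by $e^{-1/R}-1+1/R\geq1/(3R^{2})$. For fixed $M$, we have
$X_{n:n}>Q(M/n)\asymp n^{\gamma}$ with probability at least $1-e^{-M}$. In that
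case $R\leq\#\{j:Y_{j}>Q(M/n)\}$, a count whose mean is at most
$n\oG(Q(M/n))/p=O(n^{1-\theta})$. So the supremum is, in probability, at least
of order $n^{1-\theta}n^{-2(1-\theta)}=n^{-\gamma/\gamma_{1}}$. Our rate is
therefore exact, and the rate $(k/n)^{\gamma_{1}/\gamma}$ fails when
$k\sim\log n$.

\subsection{Proof of Theorem \ref{T2}}

We may assume that $x_{0}\leq1$. Fix $T>x_{0}^{-1/\gamma}$. Since
$0<\gamma\beta<1/2-\theta$, we can choose $b>\gamma\beta$ and
$\theta'>\theta$ with $b+\theta'<1/2$. Set
\[
\rho_{n}:=nC(a),\qquad g_{n}(s):=\frac{C(a)}{C(Q(ks/n))},
\qquad\text{so that}\quad\frac{1}{r_{i}}=\frac{g_{n}(S_{i})}{\rho_{n}}.
\]
The function $1/C(\mathbb{U}_{F}(\cdot))$ is regularly varying with index
$\theta$. By (B), there is a constant $M$ such that
\begin{equation}
g_{n}(s)\rightarrow g(s):=s^{-\theta}\quad\text{and}\quad
g_{n}(s)\leq Ms^{-\theta'}\qquad(0<s\leq T,\ n\text{ large}).
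\label{g}
\end{equation}
Taking $y=a$ in \eqref{tail} gives
\begin{equation}
k/\rho_{n}\sim(1-\theta)\oF(a)\rightarrow0.
\label{rho}
\end{equation}
Thus the risk sets near the threshold are much larger than $k$, which is why
their fluctuations do not affect the limit.\medskip

\noindent\textbf{Step 1: reduction to independent summands.} By \eqref{elem},
both $1-1/R_{i}$ and $e^{-1/R_{i}}$ differ from $e^{-1/r_{i}}$ by at most
\[
d_{i}:=\min\Bigl(1,\ \frac{1}{2R_{i}^{2}}+\frac{|R_{i}-r_{i}|}{r_{i}R_{i}}\Bigr).
\]
We have $\bE[d_{i}\mid X_{i}]\leq3r_{i}^{-3/2}$. This is trivial if
$r_{i}\leq1$. If $r_{i}>1$, then \eqref{bin} and the Cauchy--Schwarz inequality
bound the left-hand side by
$r_{i}^{-2}+r_{i}^{-1}(2r_{i})^{1/2}(2r_{i}^{-2})^{1/2}\leq3r_{i}^{-3/2}$.

Let $L_{n}(y):=\sum_{i:X_{i}>y}1/r_{i}$ and $y_{n}:=Q(kT/n)$. For
$y\geq y_{n}$ we have $s_{n}(y)\leq T$, and \eqref{elem} gives
\begin{equation}
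s_{n}(y)^{-b}\frac{\rho_{n}}{\sqrt{k}}\bigl|\bF_{n}(y)-e^{-L_{n}(y)}\bigr|
\leq\frac{\rho_{n}}{\sqrt{k}}\sum_{i:S_{i}<T}S_{i}^{-b}d_{i}.
\label{err}
\end{equation}
The right-hand side does not depend on $y$. Its mean is at most
\[
3\sqrt{k/\rho_{n}}\int_{0}^{T}s^{-b}g_{n}(s)^{3/2}ds,
\]
which tends to zero by \eqref{g} and \eqref{rho}, because $b+3\theta'/2<1$.

By \eqref{model}, $\bE L_{n}=\Lambda$ and $\bF=e^{-\Lambda}$. In particular,
\[
\frac{\rho_{n}}{\sqrt{k}}\bigl(L_{n}(y)-\Lambda(y)\bigr)=Z_{n}(s_{n}(y)),
\qquad\text{where}\quad Z_{n}(s):=\int_{0}^{s}g_{n}\,d\alpha_{n}.
\]
Both $L_{n}$ and $\Lambda$ are nonnegative and nonincreasing, and
$\bE L_{n}(y_{n})=\Lambda(y_{n})\rightarrow0$. The mean value theorem
therefore gives $e^{-\Lambda}-e^{-L_{n}}=(1+o_{\bP}(1))(L_{n}-\Lambda)$
uniformly on $[y_{n},\infty)$. Combining this with \eqref{err}, we obtain,
uniformly in $y\geq y_{n}$,
\begin{equation}
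\frac{\rho_{n}}{\sqrt{k}}\bigl(\oF_{n}(y)-\oF(y)\bigr)
=(1+o_{\bP}(1))Z_{n}(s_{n}(y))+o_{\bP}(1)s_{n}(y)^{b}.
\label{lin}
\end{equation}

\noindent\textbf{Step 2: the Gaussian limit.} Let
$Z(s):=\int_{0}^{s}g\,d\bW$. We show that
\begin{equation}
\sup_{0<s\leq T}s^{-b}|Z_{n}(s)-Z(s)|\toP0.
\label{Z}
\end{equation}
For a deterministic function $h$, put
$\|h\|^{2}:=\int_{0}^{T}t^{-2b}h(t)^{2}dt$. We claim that, for $\mu=\bW$ and
for $\mu=\alpha_{n}$ with $n/k\geq T$,
\begin{equation}
\bE\sup_{0<s\leq T}s^{-b}\Bigl|\int_{0}^{s}h\,d\mu\Bigr|\leq8\|h\|.
\label{max}
\end{equation}
Let $\phi(t):=t^{-b}h(t)$ and $V(s):=\int_{0}^{s}\phi\,d\mu$. Partial
integration gives
\begin{equation}
\Bigl|\int_{0}^{s}h\,d\mu\Bigr|
=\Bigl|\int_{0}^{s}\bigl(V(s)-V(t)\bigr)\,d(t^{b})\Bigr|
\leq2s^{b}\sup_{t\leq s}|V(t)|,
\label{parts}
\end{equation}
so it suffices to show that $\bE\sup_{s\leq T}|V(s)|\leq4\|h\|$. For
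$\mu=\bW$ this follows from Doob's $L^{2}$ inequality. For $\mu=\alpha_{n}$,
the process $V$ is a centered sum of independent terms. Replace the centering
by an independent copy of the sum, using Jensen's inequality, and insert
independent random signs $\varepsilon_{i}$. This yields
\[
\bE\sup_{s\leq T}|V(s)|\leq\frac{2}{\sqrt{k}}\,\bE\sup_{s\leq T}
\Bigl|\sum_{i:S_{i}<s}\varepsilon_{i}\phi(S_{i})\Bigr|
\leq\frac{4}{\sqrt{k}}\Bigl(\bE\sum_{i:S_{i}<T}\phi(S_{i})^{2}\Bigr)^{1/2}
=4\|h\|,
\]
where the second inequality is Doob's, applied conditionally on the $S_{i}$.
This proves \eqref{max}.

Since $b+\theta'<1/2$, \eqref{g} and dominated convergence give
$\|g_{n}-g\|\rightarrow0$. Let $h$ be a step function that vanishes near $0$,
and write
\[
Z_{n}(s)-Z(s)=\int_{0}^{s}h\,d(\alpha_{n}-\bW)
+\int_{0}^{s}(g_{n}-h)\,d\alpha_{n}+\int_{0}^{s}(h-g)\,d\bW.
\]
Multiply by $s^{-b}$ and take suprema of absolute values. The first term tends
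to zero by \eqref{Sk}. By \eqref{max}, the other two have total mean at most
$16\|g-h\|+o(1)$. As $\|g-h\|$ can be made arbitrarily small, \eqref{Z}
follows. Note also that, by \eqref{parts}, $s^{-b}Z(s)$ tends to zero as
$s\downarrow0$. It is therefore bounded and uniformly continuous on $(0,T]$.
\medskip

\noindent\textbf{Step 3: the random threshold.} Put
$q_{n}(x):=\oF(ux)/\oF(u)$. The functions $\overline{F}(y)$,
$y^{\beta}\overline{F}(y)^{b}$ and $y^{\beta}\oF(y)$ are regularly varying with
negative indices. So (B) and \eqref{thr} give, uniformly in $x\geq x_{0}$,
\begin{equation}
s_{n}(ux)\toP x^{-1/\gamma},\qquad
x^{\beta}s_{n}(ux)^{b}\toP x^{\beta-b/\gamma},\qquad
x^{\beta}q_{n}(x)\toP x^{\beta-1/\gamma_{1}},
\label{unif}
\end{equation}
and the three limits are bounded. In particular, with probability tending to
one, $s_{n}(ux_{0})<T$, so that $ux_{0}>y_{n}$ and we may take $y=ux$ in
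\eqref{lin}. By \eqref{Z}, \eqref{unif} and the uniform continuity of
$s^{-b}Z(s)$,
\[
x^{\beta}Z_{n}(s_{n}(ux))=x^{\beta}s_{n}(ux)^{b}\,
\frac{Z_{n}(s_{n}(ux))}{s_{n}(ux)^{b}}\toP x^{\beta}Z(x^{-1/\gamma})
\]
uniformly in $x\geq x_{0}$, and the limit is bounded. Moreover,
$k/(\rho_{n}\oF(u))\toP1-\theta$ by \eqref{thr} and \eqref{rho}. Hence the
process $\Delta_{n}(x):=\sqrt{k}\,(\oF_{n}(ux)-\oF(ux))/\oF(u)$ satisfies
\[
\sup_{x\geq x_{0}}x^{\beta}
\bigl|\Delta_{n}(x)-(1-\theta)Z(x^{-1/\gamma})\bigr|\toP0.
\]
Now use the identity
\[
\sqrt{k}\Bigl(\frac{\oF_{n}(ux)}{\oF_{n}(u)}-q_{n}(x)\Bigr)
=\frac{\Delta_{n}(x)-q_{n}(x)\Delta_{n}(1)}{1+\Delta_{n}(1)/\sqrt{k}}
\]
and the last limit in \eqref{unif}. They give \eqref{first}, provided that
\begin{equation}
\mathbf{\Gamma}(x;\bW)=(1-\theta)
\bigl\{Z(x^{-1/\gamma})-x^{-1/\gamma_{1}}Z(1)\bigr\}.
\label{Gamma}
\end{equation}
To check this, integrate by parts. There is no boundary term at $0$, because
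$\theta<1/2$, so
\[
Z(s)=s^{-\theta}\Bigl\{\bW(s)+\theta\int_{0}^{1}t^{-\theta-1}\bW(st)\,dt\Bigr\}.
\]
Then \eqref{Gamma} follows from $\theta/\gamma=1/\gamma-1/\gamma_{1}$ and
$\theta(1-\theta)=\gamma/(\gamma_{1}+\gamma_{2})$.

Finally, assume \eqref{SO}. By \eqref{thr} and the regular variation of
$|\bA_{\bF}|$, we have $\bA_{\bF}(1/\oF(u))/\bA_{0}(n/k)\toP1$. Thus (C) with
$t=u$ gives, uniformly in $x\geq x_{0}$,
\[
\sqrt{k}\bigl(q_{n}(x)-x^{-1/\gamma_{1}}\bigr)
=\sqrt{k}\bA_{0}(n/k)\bigl\{B(x)+o_{\bP}(1)x^{-1/\gamma_{1}}\bigr\}.
\]
Since $\beta<1/\gamma_{1}$ and $\sqrt{k}\bA_{0}(n/k)$ is bounded, adding this
to \eqref{first} proves \eqref{second}.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

As for complete data (de Haan and Ferreira, 2006, page 162), we integrate the
tail process. Take $x_{0}=1$ and any admissible $\epsilon$. Since $\beta>0$, a
term that is $o_{\bP}(1)x^{-\beta}$ uniformly in $x\geq1$ has integral
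$o_{\bP}(1)$ against $dx/x$. By \eqref{first}, \eqref{unif} and the
boundedness of $x^{\beta}\mathbf{\Gamma}(x;\bW)$, the ratio in the integral in
\eqref{Hill} equals $x^{-1/\gamma_{1}}+o_{\bP}(1)x^{-\beta}$. This proves
consistency.

Under the additional assumptions, \eqref{second} and
$\int_{1}^{\infty}B(x)\,dx/x=1/(1-\tau_{1})$ give
\[
\sqrt{k}\bigl(\widehat{\gamma}_{1}^{\LB}-\gamma_{1}\bigr)
=\frac{\sqrt{k}\bA_{0}(n/k)}{1-\tau_{1}}+I+o_{\bP}(1),\qquad
I:=\int_{1}^{\infty}\mathbf{\Gamma}(x;\bW)\frac{dx}{x}.
\]
By \eqref{Gamma} and two partial integrations,
\begin{align*}
I&=\gamma(1-\theta)\int_{0}^{1}Z(s)\frac{ds}{s}-\gamma Z(1)
=-\gamma\int_{0}^{1}s^{-\theta}\bigl\{1+(1-\theta)\log s\bigr\}\,d\bW(s)\\
&=-\gamma\bW(1)+\gamma\int_{0}^{1}
\bigl\{1-2\theta-\theta(1-\theta)\log s\bigr\}s^{-\theta-1}\bW(s)\,ds.
\end{align*}
Since $\theta=\gamma_{1}/(\gamma_{1}+\gamma_{2})$, the last line gives the
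stated expansion. The first line shows that $I$ is centered normal with
variance
\[
\gamma^{2}\int_{0}^{1}s^{-2\theta}\bigl\{1+(1-\theta)\log s\bigr\}^{2}ds
=\gamma^{2}\,\frac{\theta^{2}+(1-\theta)^{2}}{(1-2\theta)^{3}}=\sigma^{2}.
\]
This completes the proof.\hfill$\square$\bigskip

\noindent\textbf{Concluding note}\medskip

\noindent Condition \eqref{add} arises when each product-limit estimator is
expanded separately about the value $1$, which leaves remainders of relative
order $(k/n)^{\gamma/\gamma_{1}}$. These remainders do not appear when the
products are compared factor by factor. The Lynden-Bell and Woodroofe tail
processes therefore have the same Gaussian approximation for every
intermediate sequence $k$, under first-order regular variation alone. A
second-order condition is used only for $\bF$, and only to identify the bias.
\bigskip

\noindent\textbf{References}\medskip

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

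Benchaira, S., Meraghni, D. and Necir, A. (2016). Tail product-limit process
for truncated data with application to extreme value index estimation.
\emph{Extremes} 19, 219--251. arXiv:1507.01548.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular
Variation}. Cambridge University Press.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An
Introduction}. Springer.

Einmahl, J.H.J., de Haan, L. and Li, D. (2006). Weighted approximations of
tail copula processes with application to testing the bivariate extreme value
condition. \emph{Ann. Statist.} 34, 1987--2014.

Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random
truncation. \emph{TEST} 24, 207--227.

Gill, R.D. (1983). Large sample behaviour of the product-limit estimator on
the whole line. \emph{Ann. Statist.} 11, 49--58.

Haouas, N., Necir, A., Meraghni, D. and Brahimi, B. (2017). A Lynden-Bell
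integral estimator for the tail index of right-truncated data with a random
threshold. \emph{Afr. Stat.} 12, 1159--1170. arXiv:1611.05147.

Hill, B.M. (1975). A simple general approach to inference about the tail of a
distribution. \emph{Ann. Statist.} 3, 1163--1174.

Lynden-Bell, D. (1971). A method of allowing for known observational selection
in small samples applied to 3CR quasars. \emph{Monthly Notices Roy. Astronom.
Soc.} 155, 95--118.

Mancer, S., Necir, A. and Benchaira, S. (2024). Semiparametric tail-index
estimation for randomly right-truncated heavy-tailed data. \emph{Arab J. Math.
Sci.}, doi:10.1108/AJMS-02-2022-0033. arXiv:2106.01004.

Resnick, S.I. (2007). \emph{Heavy-Tail Phenomena: Probabilistic and
Statistical Modeling}. Springer.

Stute, W. and Wang, J.-L. (2008). The central limit theorem under random
truncation. \emph{Bernoulli} 14, 604--622.

Woodroofe, M. (1985). Estimating a distribution function with truncated data.
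\emph{Ann. Statist.} 13, 163--177.

Worms, J. and Worms, R. (2016). A Lynden-Bell integral estimator for extremes
of randomly truncated data. \emph{Statist. Probab. Lett.} 109, 106--117.
\par}

\end{document}
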